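# Constant-Periodic Merging in Fewer than 2 log N Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-periodic comparator network repeats the same $p$ stages until its output is sorted. We study how quickly such a network, built of standard comparators, can merge two sorted sequences placed in its odd and even registers. The fastest previous networks, due to Piotrów, use about $\frac{2p}{p-2}\log N$ stages on $N$ registers, so their leading constant exceeds 2 for every constant period. Piotrów asked whether these times are optimal. We show that for large periods they are not, and that 2 is not the limit: for every sufficiently large constant $p$ and all sufficiently large $N$, there is a $p$-periodic network that merges in at most $1.9\log N$ stages. The main tool is a subnetwork in which the same short comparators do the work of long comparators of many different lengths. The period required is very large, so the improvement is only asymptotic.

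## 1 Introduction

A comparator network acts on registers $1,\dots,N$ in a sequence of stages. A stage is a set of comparators on disjoint pairs of registers. The comparator $[i:j]$ leaves the smaller of its two items in register $i$ and the larger in register $j$, and it is *standard* if $i<j$. The running time is the number of stages. In this paper a network *merges* if it sorts every input whose odd registers and whose even registers each hold a sorted sequence. With no further restriction, merging takes $\log N+O(1)$ stages, and this is optimal [1, 6]. Logarithms are binary.

A network is *$p$-periodic* if stages $i$ and $i+p$ always coincide, so that only $p$ stages have to be built. If all comparators are standard, a sorted sequence is never disturbed by further repetitions.

Sorting networks of period $\log N$ were given by Dowd, Perl, Rudolph and Saks [5], by Canfield and Williamson [4], and by Bender and Williamson [2]. Kutyłowski, Loryś, Oesterdiekhoff and Wanka [8] obtained sorting networks of constant period and polylogarithmic running time. For merging, Kutyłowski, Loryś and Oesterdiekhoff [7] achieved time $O(\log N)$ with constant period, with a leading constant that tends to $2.25$ as the period grows. Piotrów improved the time to $6\log N$ for period 3 [10] and to $\frac{2p}{p-2}\log N+O(p)$ for period $p\ge4$ [11]. He left open whether these times are optimal. We know of no later improvement.

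There is a heuristic reason to expect that 2 is the right limit. Merging has to remove an unknown offset between the two sequences, and the networks of [11] remove it one binary digit at a time, with separate comparators for each digit. When the period is constant, some digit receives only a $1/\log N$ share of the comparators. Passing all items through these takes about $\log N$ stages, and the other digits add a latency of about $\log N$.

In this paper we show that this expectation is false. For every sufficiently large constant $p$ and all sufficiently large $N$, we construct a $p$-periodic network of standard comparators that merges in at most $1.9\log N$ stages (Theorem 1). The model, including the placement of the inputs, is that of [11].

The construction has two new parts. The first is a *reducer*, which removes $K$ digits of the offset in little more than $K$ stages. Almost all of these stages belong to a bitonic sorter that does not depend on which digits are being removed, so one reducer can serve the high digits early in the computation and the low digits late. The idea of rearranging items so that a local sort makes global progress is familiar from Columnsort [9]. The second part is a routing rule that assigns work to the reducers although the network has no clock. From [10, 11] we take the description of a computation by the heights of columns, the mirror symmetry between columns, and the use of symmetric states as bounds on general ones.

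Section 2 defines the networks and states the main theorem. Section 3 proves it.

## 2 Periodic merging networks

We use the following classical network.

**Proposition 1** (Batcher [1]). *There is a network of $k$ stages of standard comparators on $2^k$ registers that sorts every cyclic shift of a sequence that is first non-decreasing and then non-increasing.*

We first define our networks on registers indexed by all integers. Let $b$ be even. For $1\le\ell\le b$, register $ib+\ell$ lies in *row* $i$ and *column* $\ell$. For $\ell\ne\ell'$ put
$$\langle \ell,\ell',h\rangle=\{[ib+\ell:(i+h)b+\ell'] : i\in\mathbb Z\}.$$
These comparators are standard if $h\ge1$, or if $h=0$ and $\ell<\ell'$. A column of zeros and ones has *height* $y$ if it holds a one exactly in the rows $i\ge-y$. As in [11], the set $\langle \ell,\ell',h\rangle$ transforms the heights of columns $\ell$ and $\ell'$ by
$$(y,y')\mapsto(\min(y,y'+h),\ \max(y-h,y')).\tag{1}$$

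The *mirror* of column $\ell$ is $\bar\ell=b+1-\ell$. A state is *symmetric* if mirror columns have opposite heights. A *cell* is an odd column together with its mirror, and its *value* is the height of the odd column. Cells are ordered by their odd columns. By (1), each operation below takes one stage and preserves symmetry. Here $\ell$ and $\ell'$ are the odd columns of the cells involved.

| Operation | Comparators | Effect on values |
|---|---|---|
| $\mathit{down}_H$, $H\ge1$ | $\langle\ell,\bar\ell,H\rangle$ | $y\mapsto\min(y,H-y)$ |
| $\mathit{up}$ | $\langle\bar\ell,\ell,1\rangle$ | $y\mapsto\max(y,-1-y)$ |
| $\mathit{cmp}_h$ | $\langle\ell,\ell',h\rangle\cup\langle\bar\ell',\bar\ell,h\rangle$ | the map (1) |

We use $\mathit{cmp}_1$ on arbitrary ordered pairs of cells and $\mathit{cmp}_0$ only when $\ell<\ell'$, so all comparators are standard. A *program* is a sequence of stages made of these operations.

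Values are integers, so $\mathit{up}$ makes any value non-negative and fixes non-negative values. A *fold of length $H$* is $\mathit{down}_H$ followed by $\mathit{up}$. It maps $y\ge0$ to
$$f_H(y)=\begin{cases}y&\text{if } y\le H/2,\\ H-y&\text{if } H/2\le y\le H,\\ y-H-1&\text{if } y>H.\end{cases}$$

Our first program is the repeated halving used in [11], shifted away from zero.

**Definition 1.** For integers $\alpha>\beta\ge1$, the *funnel* $F(\alpha,\beta)$ applies $\mathit{down}_H$ with $H=2^\beta+2^i$ for $i=\alpha,\alpha-1,\dots,\beta$, and then $\mathit{up}$. A funnel may be cut into consecutive *pieces*, each followed by $\mathit{up}$.

**Fact 1.** *The funnel $F(\alpha,\beta)$ maps $[2^{\beta-1},2^\alpha]$ into $[2^{\beta-1},2^\beta]$. The funnel, and any subsequence of its pieces, fixes every $y\in[0,2^\beta]$. It maps every $y\ge0$ to a non-negative value in $[y-2^{\alpha+3},y]$.*

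*Proof.* Step $i$ maps $2^{\beta-1}+[0,2^i]$ into $2^{\beta-1}+[0,2^{i-1}]$. The operation $\mathit{down}_H$ fixes $y\le H/2$, never raises $|y|$, and lowers $|y|$ by at most $H$. The lengths sum to at most $3\cdot2^\alpha$, and each $\mathit{up}$ lowers $|y|$ by at most 1. ∎

Next we decide how the cells will be shared among different tasks. For integers $n>m\ge1$, put $W_n=0$ and define, for $j=n,\dots,1$,
$$\sigma_j=\frac1{m+n-j},\qquad v_j=\frac{1-W_j}{m},\qquad u_j=v_j-\sigma_j,\qquad W_{j-1}=W_j+u_j.\tag{2}$$
Thus $W_j=u_{j+1}+\dots+u_n$. Let $u_{n+1}=1-\sum_{j=1}^n v_j$.

**Fact 2.** *We have $u_1,\dots,u_n\ge0$ and $v_1\le\dots\le v_n=1/m$. There is a rational $a\in[0.8,0.9)$ such that, for $m=an$, the number $u_{n+1}$ tends to a positive limit as $n\to\infty$.*

*Proof.* Let $\tau_j=(n-j)/(m+n-j)$. Then $u_j=(\tau_j-W_j)/m$ and $W_{j-1}=(1-\frac1m)W_j+\frac1m\tau_j$. Induction gives $W_j\le\tau_j$, which proves the first sentence.

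The recurrence also gives $W_0=\frac1m\sum_{j=1}^n(1-\frac1m)^{j-1}\tau_j$. For $m=an$, the sum $\sum v_j=\sum\sigma_j+W_0$ therefore tends to
$$\Phi(a)=\ln\Bigl(1+\frac1a\Bigr)+\frac1a\int_0^1e^{(z-1)/a}\frac z{a+z}\,dz .$$
The integrand is convex, because for $w\ge0$
$$\Bigl(\frac{we^w}{1+w}\Bigr)''=\frac{we^w}{1+w}\Bigl(1+\frac2{(1+w)^2}\Bigr)\ge0 .$$
For $a=0.9$, its values at $0,\frac14,\frac12,\frac34,1$ are at most $0,\ 0.0945,\ 0.2050,\ 0.3444,\ 0.5264$. The trapezoid rule gives $\Phi(0.9)<0.7473+0.2520<1$. By continuity, $\Phi(a)<1$ for some slightly smaller rational $a$. ∎

We now fix the constants, in the following order.

1. Take $a$ from Fact 2. Choose $n$ such that $m=an$ is an integer, $m+29<0.9n$, and $u_{n+1}\ge\varepsilon$, where $\varepsilon=4/n$.
2. Put $\eta=1/(20n)$ and $\kappa=4n(2n+1)^2$. Choose an integer $C$ with $2^{7-C}\le\eta$.
3. Choose an integer $K>C$ such that
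$$\frac{(2n+1)(2C+1)}K\le\frac1n,\qquad(\kappa+16)2^{2-K}\le2^{-C},\qquad\Bigl(1+\frac{16n}K\Bigr)\frac{m+n+29}n<1.9 .\tag{3}$$
4. Put $A=2^{K-5}$. Choose $g>0$ such that all the numbers $g\sigma_j$ and $gu_j$ are multiples of $KA^{2n+1}$.

Let $\lambda$ be the least multiple of $K$ with $n\lambda\ge\log N$. For $0\le j\le n$ put $d_j=1+j\lambda$ and $D_j=2^{d_j}$. A value has *level* $j\ge1$ if it lies in $(D_{j-1},D_j]$, and level 0 if it lies in $[0,2]$.

From now on $N$ is sufficiently large. Constants hidden in $O(\cdot)$ may depend on the constants above and on the period, but not on $N$ or the input. In particular, a quantity that is $O(D_{j-1})$ is $o(D_j)$.

The next lemma provides the reducer. Separate funnels would need about $nK$ stages for the same task.

**Lemma 1.** *Let $B_1\ge2^{K+1}$ be a power of two, and let $B_j=2^{(j-1)\lambda}B_1$ for $1\le j\le n$. There is a program $\mathit{Red}(B_1)$ on $A$ consecutive cells, of depth at most $K+16n$, with the following properties.*

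*(i) It consists of operations $\mathit{cmp}_0$ and, for each $j$, eight layers of folds with lengths in $[B_j/64,2B_j]$.*

*(ii) If all cells hold the same value in $[B_j/2,B_j]$ for some $j$, then afterwards all cells hold the same value in $[2^{-K-1}B_j,2^{-K}B_j]$.*

*Proof.* We first describe an *adjustment* of one cell. Suppose that for each $j$ we are given an interval $I_j\subseteq[B_j/8,B_j]$ and a map $\varphi_j(y)=\pm y+t_j$, with $t_j$ an integer and $0\le\varphi_j(y)\le3y/4$ on $I_j$. We realise all these maps at once by folds of lengths $H_1,\dots,H_n$, applied in this order.

Suppose $H_1,\dots,H_{j-1}$ have been chosen. On $I_j$ their folds subtract the constant $e=\sum_{i<j}(H_i+1)=o(B_j)$. Take
$$H_j=(y-e)+\varphi_j(y)\quad\text{if the sign is }-,\qquad H_j=(y-e)-\varphi_j(y)-1\quad\text{if the sign is }+.$$
In both cases $H_j$ is independent of $y$, lies in $[B_j/64,2B_j]$, and satisfies $f_{H_j}(y-e)=\varphi_j(y)$. The later folds are too long to act.

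Number the cells $0,\dots,A-1$. We list the steps of the reducer together with their effect on an input as in (ii). Write $B=B_j$, $R=B/64$ and $\delta=R/A=2^{-K-1}B$. For $0\le i<A/2$ let $z_i=(2i+1)\delta$.

1. For $j'=n,\dots,1$, every cell applies the folds of lengths $B_{j'}(1+2^{-k})$, $k=1,\dots,5$. Those with $j'>j$ do nothing. Those with $j'=j$ bring the value to $B/2+z$ for some $z\in[0,R]$. The rest subtract a constant that is $o(B)$.
2. An adjustment gives cell $i<A/2$ the value $B/4+(z-z_i)$, and gives cell $i+A/2$ the value $B/4-(z-z_i)$.
3. Apply $\mathit{cmp}_0$ to each pair $i,\ i+A/2$. Their values become $B/4-|z-z_i|$ and $B/4+|z-z_i|$.
4. An adjustment changes these to $B/8+R-|z-z_i|$ and $B/8+|z-z_i|$. Now every cell $i<A$ holds $B/8$ plus the distance from $z$ to $(2i+1)\delta-R$ on the circle $\mathbb R/2R\mathbb Z$.
5. These distances form a sequence of the kind in Proposition 1. Sort the cells with $K-5$ stages of $\mathit{cmp}_0$. Let $\zeta\in[0,\delta]$ be the distance from $z$ to the nearest odd multiple of $\delta$. The $A$ points on the circle are $2\delta$ apart, so the sorted distances are
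$$\zeta,\quad2\delta-\zeta,\quad2\delta+\zeta,\quad4\delta-\zeta,\quad\dots,\quad A\delta-\zeta .$$
6. An adjustment gives every cell the value $\delta+\zeta\in[\delta,2\delta]$.

The maps in steps 2, 4 and 6 have the required form. Each takes values of at least $B/8$ and shrinks them to at most $3/4$ of their size. There are $8n$ layers of folds, each taking two stages, and $K-4$ further stages. ∎

**Definition 2.** A *group* consists of $g$ consecutive cells, divided into intervals called *classes*:

- the *specialised* classes $S_1,\dots,S_n$, where $S_j$ has $g\sigma_j$ cells;
- the *universal* classes $U_1,\dots,U_{n+1}$, where $U_j$ has $gu_j$ cells.

Each class is divided into $K$ equal intervals, whose cells have *types* $c=3,\dots,K+2$. In the universal classes these intervals are further divided into *blocks* of $A$ consecutive cells. For $j\le n$, the *sector* $V_j=S_j\cup U_j$ has $gv_j$ cells.

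**Definition 3.** For classes $X\ne Y$, the program $\mathit{Pull}_D(X,Y)$ has three steps.

1. Apply $\mathit{down}_{2D}$ to all cells of $X$.
2. For each cell of $Y$ in turn, apply $\mathit{cmp}_1$ successively to every cell of $X$ (as first argument) and that cell (as second argument).
3. Apply $\mathit{up}$ and then a fold of length 1 to all cells of $X$.

*Scan $j$* uses the following order of the classes:
$$\pi_j:\quad S_j,\ \ U_j,U_{j+1},\dots,U_{n+1},\ \ S_{j+1},\dots,S_n,\ \ S_1,U_1,S_2,U_2,\dots,S_{j-1},U_{j-1}.$$
The classes take turns in this order. In the turn of $Y$, we run $\mathit{Pull}_{D_j}(X,Y)$ once for each class $X$ after $Y$.

The *routing* consists of scans $n,n-1,\dots,1$, after which each class is sorted by operations $\mathit{cmp}_0$.

**Definition 4.** For a period $p$, put
$$q=p-2g-1,\qquad r=\Bigl\lfloor\frac q{K+16n}\Bigr\rfloor,\qquad G=1+\Bigl\lceil\frac{\lambda+1}{rK}\Bigr\rceil,\qquad b=2gG .$$
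The $gG$ cells form $G$ consecutive groups. Group $i$ has a program $\Pi_i$ of depth at most $q$.

The program $\Pi_1$ has three parts.

1. *Closing funnels.* Every cell of type $c$ runs $F(d_j+2K-c,\,d_j)$ for $j=0,\dots,n-1$, in this order.
2. The routing.
3. *Opening funnels.* Every universal cell of type $c$ runs $F(d_j,\,d_j-c)$ for $j=1,\dots,n$, in this order.

The programs $\Pi_2,\dots,\Pi_G$, taken in order, carry out the *main work*.

- Every cell of $S_j$ runs $F(d_j,d_{j-1})$, with one piece of at most $rK$ operations $\mathit{down}$ in each program.
- Every block of type $c$ runs $\mathit{Red}(2^{d_1-c-kK})$ for $k=0,\dots,\lambda/K-3$, with at most $r$ whole reducers in each program.

One period of the network consists of:

- one stage of $\mathit{up}$ on all cells;
- $q$ stages in which the groups run their programs in parallel;
- $2g$ *transposition stages*, alternately $\{[i:i+1]: i\text{ odd}\}$ and $\{[i:i+1]: i\text{ even}\}$.

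The network $\mathcal M^p_N$ keeps those comparators that have both ends in $\{1,\dots,N\}$.

The depth of $\Pi_1$ depends on neither $N$ nor $p$. So the definition is valid for all sufficiently large $p$.

**Theorem 1.** *There is a constant $p_0$ such that, for every $p\ge p_0$ and every $N$ sufficiently large in terms of $p$, the network $\mathcal M^p_N$ is $p$-periodic, has only standard comparators, and merges two sorted sequences given in its odd and even registers in at most $1.9\log N$ stages.*

## 3 Proof of Theorem 1

By the zero-one principle for merging [6], it suffices to consider inputs of zeros and ones. The proof has four steps.

1. Subsection 3.1 reduces the problem to following the $g$ values of one group.
2. Subsection 3.2 describes where the routing puts these values.
3. Subsection 3.3 shows that nearly all values are either close to their initial size or of a size that the reducers accept.
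4. Subsection 3.4 counts the values at each level and shows that all reach level 0 in time.

### 3.1 Reduction to Analysis of One Group

**Fact 3.** *In a symmetric state with non-negative values, the $2g$ transposition stages of a period move the values of each group, in order, to the cyclically next group. The positive values that move from group $G$ to group 1 decrease by 1. All other values are unchanged, and the state remains symmetric.*

*Proof.* Odd columns have non-negative heights and even columns have non-positive heights. By (1), two transposition stages move the former two columns to the right and the latter two columns to the left.

The only exception is the value $y$ of the last cell. After the first stage, columns $b$ and 1 have heights $y$ and $-y$. The set $\langle b,1,1\rangle$ then gives column 1 the height $\max(y-1,-y)=\max(y-1,0)$ and gives column $b$ the opposite height. Repeating this $g$ times proves the fact. ∎

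Suppose that all cells start with the same value $x\in[0,N]$. Every $\Pi_i$ maps non-negative values to non-negative values. So the $g$ values that start in group $i$ undergo
$$\Pi_i,\dots,\Pi_G,\ \text{decrement},\ \Pi_1,\dots,\Pi_G,\ \text{decrement},\ \Pi_1,\dots$$
independently of all other values.

We cut this sequence into *phases* $0,1,2,\dots$, each ending with the closing funnels. A phase $t\ge1$ consists of the routing, the opening funnels, the main work, the decrement and the closing funnels. Phase 0 is a final segment of such a phase, with no routing and no opening funnels. Phase $t$ ends within the first $(t+1)G$ periods.

**Lemma 2.** *Suppose that, for every $x\in[0,N]$ and every starting group, the values are at most 2 at the end of phase $m+n+16$ and at the end of every later program. Then $\mathcal M^p_N$ merges within $(m+n+29)G$ periods.*

*Proof.* Extend the input by zeros on the left and ones on the right. A standard comparator with an end outside $\{1,\dots,N\}$ then never exchanges anything, so we may analyse the infinite network.

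The odd registers are sorted, so the heights of the odd columns take at most two consecutive values. The same holds for the even columns. Hence there are integers $h$ and $x_0$, with $|x_0|\le N$, such that the odd heights lie in $h+x_0+[0,2]$ and the even heights lie in $h-x_0+[0,2]$.

Consider the symmetric state in which all values equal $x_0$. The first stage turns $x_0$ into some $x\in[0,N]$. By assumption, after $(m+n+17)G$ periods all heights lie in $[-2,2]$. The network is monotone and commutes with shifts of the rows. So the heights of the actual computation then lie in $[h-2,h+4]$. Thus there is a zone of six rows with only zeros before it and only ones after it.

The transposition stages sort this zone despite the other comparators. This is classical (compare [3]), and we include the argument. Number the registers of the zone $1,\dots,Z$, where $Z=6b$, and let $z_i$ be the position of its $i$-th zero. A standard comparator never increases any $z_i$. We claim that after $\tau$ further transposition stages
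$$z_i\le\max(i,\ Z+2i-\tau).$$
This is clear for $\tau=0$. In the induction step only the case $z_i=Z+2i-\tau>i$ matters. In that case the previous zero, if there is one, is at position at most $z_i-2$. The next transposition stage contains $[z_i-1:z_i]$ by parity, so it decreases $z_i$.

The zone is therefore sorted after $2Z=24gG$ transposition stages, which take $12G$ periods. ∎

From now on we fix $x$ and the starting group. We regard the $g$ values as carried by $g$ *tokens*. Folds and funnels change the value of a token and never increase it. The operation $\mathit{cmp}_0$ either exchanges two tokens or does nothing.

### 3.2 Analysis of Routing

**Fact 4.** *On non-negative values, $\mathit{Pull}_D(X,Y)$ rearranges the tokens of $X\cup Y$ and leaves their values non-negative. Moreover:*

*(i) No token gains value. A token loses at most $2D+3$, and at most 2 if its value was at most $D$.*

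*(ii) A token that changes class ends with value at most $D$.*

*(iii) No cell of $X$ gains value and no cell of $Y$ loses value. If a token starts with value at most $D$ and ends in $X$, its final value is at most every final value in $Y$.*

*(iv) If an integer $\Lambda$ divides the multiplicity of every value in $X$ and of every value in $Y$, the same holds afterwards.*

*Proof.* Step 1 fixes values up to $D$, maps $(D,2D]$ into $[0,D)$, and makes larger values negative.

During step 2, define the *key* of a token to be its value if it is in $X$, and its value plus 1 if it is in $Y$. By (1), $\mathit{cmp}_1$ is an ordinary comparator on keys that sends the larger key to $Y$. Keys in $Y$ are positive and keys in $X$ stay at most $D$. So only tokens with keys in $[1,D]$ move. At the end of step 2, the class $Y$ holds the $|Y|$ largest keys.

Step 3 first replaces a negative key $k$ in $X$ by $-1-k$. It then applies $f_1(y)=\max(y-2,0)$, which lowers every positive number by 1 or 2. This gives (i)–(iii).

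For (iv), steps 1 and 3 apply one function to all of $X$. Step 2 cuts a sorted list of keys at a position divisible by $\Lambda$. ∎

In particular, values of tokens never increase, and all are at most $N\le D_n$. The routing has at most $n(2n+1)^2$ pulls, so by (i)
$$\text{a token of level } j\ge1 \text{ loses at most } \kappa D_{j-1} \text{ in the routing.}\tag{4}$$

Let $P_j(t)$ be the fraction of tokens that have level at least $j$ after phase $t$, with $P_{n+1}(t)=0$. We call $V_j$ *clear* in a phase if all its values are at most $D_j$ after scan $j$ of that phase.

**Lemma 3.** *The following hold in phase $t+1$, for every $t\ge0$.*

*(i) Suppose a token starts the phase at level at most $j$, and after scan $j$ it lies in class $X$ with value $y$. Then at that moment all classes before $X$ in $\pi_j$ contain only values at least $y$.*

*(ii) If $P_i(t)\le1-(v_j+\dots+v_{i-1})$ for all $i$ with $j<i\le n$, then $V_j$ is clear.*

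*Proof.* (i) Let $Y$ precede $X$. Within a scan, a class is not touched after its own turn. So at the end of the turn of $Y$, the token was in some later class $X'$, and it was already there when $\mathit{Pull}_{D_j}(X',Y)$ ended. Apply Fact 4(iii) to that pull. For the rest of the scan, the token does not gain value and the cells of $Y$ do not lose value.

(ii) We show, for $i=n,\dots,j+1$, that after scan $i$ the set $T=V_j\cup\dots\cup V_{i-1}$ contains no value above $D_{i-1}$. By induction, $T$ contains no value above $D_i$ before this scan. Its classes form a final segment of $\pi_i$.

During the turns of the classes outside $T$, no cell of $T$ gains value. By Fact 4(iii), after these turns every value in $T$ is at most every value outside $T$. If $T$ still contained a value above $D_{i-1}$, so would all cells outside $T$. This would contradict the bound on $P_i(t)$. The remaining turns act only inside $T$, which completes the induction.

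Thus $V_j$ has no value above $D_j$ before scan $j$. By Fact 4(ii), scan $j$ brings in none. ∎

### 3.3 Analysis of Values

Lemma 1 requires equal values in a block, and a reducer may destroy this equality when its input is outside the accepted ranges. The routing restores it.

**Fact 5.** *For $1\le t\le2n$, every block holds $A$ equal values after the routing of phase $t$.*

*Proof.* Cut the group into consecutive segments of $A^{2n+1-t}$ cells. We show by induction that each segment is constant after the routing of phase $t$, or at the start if $t=0$. The case $t=0$ is clear.

Each segment lies within one class and one type. So all its runs of $A$ cells execute the same program for the rest of phase $t$. At the end of that phase, $A^{2n-t}$ therefore divides the multiplicity of every value in every class. The next scans preserve this by Fact 4(iv). Sorting the classes then makes the segments of length $A^{2n-t}$ constant. ∎

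**Lemma 4.** *Let $1\le t\le2n$. Suppose that after the routing of phase $t$ a token has a value $y$ of level $j\ge1$, and that either*

- *it is in $S_j$, or*
- *it is in a universal cell of type $c$ and $y\ge2^{-c}D_j$.*

*Then it ends the phase with value at most $D_{j-1}$. If $j\ge2$, this value is at least $(\frac12-o(1))D_{j-1}$.*

*Proof.* In $S_j$, the main work brings the value into $[D_{j-1}/2,D_{j-1}]$. If $j\ge2$, the decrement and the closing funnels then subtract only $O(D_{j-2})$.

In a universal cell, the whole block has value $y$ by Fact 5. The opening funnels with indices below $j$ subtract $O(D_{j-1})$. The one with index $j$ then brings the value into $[2^{d_j-c-1},2^{d_j-c}]$, and the later ones do nothing.

By Lemma 1, the $\lambda/K-2$ reducers bring the value into $[2^{\alpha-1},2^\alpha]$, where $\alpha=d_{j-1}+2K-c$. It is still above $D_{j-1}$ when it enters the closing funnel $F(\alpha,d_{j-1})$. That funnel maps it into $[D_{j-1}/2,D_{j-1}]$, and the later ones do nothing. ∎

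If $x\le2^C$, the closing funnels of phase 0 already make all values at most 2. So assume $x>2^C$, and let $s\ge1$ be the level of $x$.

**Definition 5.** Let $0\le t\le2n$. A token with value $y$ after phase $t$ is

- *regular* if $y\le2$, or if $(\frac12-(t+1)\eta)D_j\le y\le D_j$ for some $j\ge1$;
- *raw* if $y>D_{s-1}$ and $y\ge(1-(t+1)\eta)x$;
- *bad* if it is neither regular nor raw.

Note that $(t+1)\eta\le0.15$. The purpose of the types is to keep the number of bad tokens small, whatever $x$ is.

**Lemma 5.** *Up to phase $2n$, regular tokens stay regular, and the fraction of bad tokens is at most $\varepsilon$.*

*Proof.* Tokens of level 0 stay at level 0. By (4), a regular token of level $j\ge1$ has value at least $D_j/4$ after the next routing. If it is then in $S_j$ or in a universal class, Lemma 4 applies. Otherwise it loses $O(D_{j-1})\le\eta D_j$ in the whole phase, by Fact 1. In both cases it stays regular.

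Call a type $c$ *critical* if some integer $\beta\equiv1-c\pmod K$ satisfies $|\beta-\log x|\le C$. At most $2C+1$ types are critical. Call a token *exposed* in a phase if it ends that phase in a cell of critical type. In phase 0 we also call the tokens in $S_s$ and, if $s>1$, in $S_{s-1}$ exposed. By (3), the fraction of tokens ever exposed is at most
$$\frac{(2n+1)(2C+1)}K+\frac2m\le\varepsilon .$$
It remains to prove the following: a token that is not exposed in phase $t$, and was raw before it if $t\ge1$, is raw or regular after it. Its class and its type $c$ do not change after the routing. We bound its losses in three parts.

*Routing, opening funnels and specialised work.* In phase 0 the only possible loss here is in a class $S_j$ with $j\le s-2$, and it is $o(x)$.

Let $t\ge1$. Then $x>2^{K-2}D_{s-1}$, since otherwise the closing funnels of phase 0 would have left no value above $D_{s-1}$. By (3) and (4), the token still has level $s$ after the routing. If Lemma 4 applies to it, it becomes regular and we are done. If not, the opening and specialised funnels with indices $j\ge s$ leave it unchanged. The routing and the funnels with $j<s$ subtract at most $(\kappa+16)D_{s-1}\le2^{-C}x$.

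*Reducers.* The scales $B_j$ of all reducers of type $c$ are distinct powers $2^\beta$ with $\beta\equiv1-c\pmod K$. Since $c$ is not critical, each satisfies $\beta>\log x+C$ or $\beta<\log x-C$. In the first case the eight folds of that scale do not act. In the second case they subtract at most $2^{\beta+5}$. The total loss is at most $2^{6-C}x$.

*Decrement and closing funnels.* The decrement costs at most $1\le2^{-C}x$. The first parameters $\alpha$ of the closing funnels are also distinct and congruent to $1-c$. The funnels with $\alpha<\log x-C$ subtract at most $2^{4-C}x$ in total. All the others have $2^\alpha>x$. If one of these changes the value, it puts the value into some interval $[D_j/2,D_j]$, where it stays for the rest of the phase. The token is then regular.

So either the token becomes regular, or it loses at most $2^{7-C}x\le\eta x$. In the latter case it is raw if its value exceeds $D_{s-1}$. Otherwise its value lies in $[x/2,D_{s-1}]\subseteq[D_{s-1}/2,D_{s-1}]$, and it is regular. ∎

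### 3.4 Analysis of Levels

Let $Q_j(t)$ be the fraction of tokens that are regular and have level below $j$ after phase $t$. By Lemma 5, $Q_j(t)$ is non-decreasing in $t$. Clearly $P_j(t)\le1-Q_j(t)$. All phases in this subsection have numbers at most $2n$.

**Lemma 6.** *Let $1\le j\le n$.*

*(i) If $V_j$ is clear in phase $t+1$, then $P_j(t+1)\le\max(P_j(t)-\sigma_j,\ P_{j+1}(t))$.*

*(ii) If $V_j$ is clear in phase $t+1$, then $Q_j(t+1)\ge\min(Q_j(t)+v_j,\ Q_{j+1}(t))$.*

*(iii) If $P_j(t)\le W_j+u_{n+1}$, then $Q_j(t+1)\ge Q_{j+1}(t)$.*

*Proof.* Consider the moment just after scan $j$ of phase $t+1$. We use two observations.

First, a token of level $j$ that is now in $S_j$ ends the phase below level $j$. Indeed, either the later scans lower its level, or it stays in $S_j$ by Fact 4(ii) and Lemma 4 applies.

Second, a token with value in $[D_j/4,D_j]$ that is now in $S_j$ or in a universal class ends the phase regular and below level $j$. The later scans leave its value above $D_j/8$, so it keeps its class. Lemma 4 then applies because $c\ge3$. Note also that every token that began the phase regular of level $j$ now has its value in $[D_j/4,D_j]$.

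(i) If all tokens in $S_j$ have level $j$, the first observation lowers $P_j$ by at least $\sigma_j$. Otherwise $S_j$ contains a value at most $D_{j-1}$, since $V_j$ is clear. By Lemma 3(i), it then contains every token that began the phase at level $j$ and is still at that level.

(ii) If all values in $V_j$ are at least $D_j/4$, the second observation raises $Q_j$ by at least $v_j$. Otherwise, by Lemma 3(i), $V_j$ contains every token that began the phase regular of level $j$.

(iii) The initial segment $S_j,U_j,\dots,U_{n+1}$ of $\pi_j$ contains a fraction $v_j+W_j+u_{n+1}>P_j(t)$ of the cells. So it contains a value at most $D_{j-1}$. By Lemma 3(i), it contains every token that began the phase regular of level $j$, and the second observation applies. ∎

Informally, the computation goes as follows. Sector $V_j$ starts its work at about phase $n-j$. In $m$ phases it handles a fraction $mv_j=1-W_j$ of the tokens. By then the higher levels are almost empty, so the universal classes of the higher sectors are free. Their total share is exactly $W_j$, and they handle the remaining regular tokens in one phase. The next lemma makes this precise.

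**Lemma 7.** *Let $t_j=n-j+8$. For $1\le j\le s$:*

*(i) $V_j$ is clear in phase $t+1$ for all $t\ge t_j$;*

*(ii) $Q_j(t_j+k)\ge\min(1-\varepsilon,\ kv_j)$ for all $k\ge0$;*

*(iii) $Q_j(t)\ge1-\varepsilon$ for all $t>t_j+m$.*

*Proof.* We use downward induction on $j$.

**Case $j=s$.** No value exceeds $D_s$, so $V_s$ is clear in every phase $t\ge1$. Lemma 6(i) gives $P_s(t)\le\max(0,1-t\sigma_s)$. A token below level $s$ is regular or bad, and $\varepsilon\le8\sigma_s$. Hence
$$Q_s(t)\ge1-\varepsilon-P_s(t)\ge\min(1-\varepsilon,\ (t-8)\sigma_s).$$
For $t=t_s+k$ we have
$$(t-8)\sigma_s=\frac{n-s+k}{n-s+m}\ge\min\Bigl(1,\frac km\Bigr).$$
Since $v_s\le1/m$, both (ii) and (iii) follow.

**Case $j<s$.** Let $t\ge t_j$ and $j<i\le s$. Since $t_j=t_i+(i-j)$, the induction hypothesis gives
$$Q_i(t)\ge\min(1-\varepsilon,\ (i-j)v_i)\ge v_j+\dots+v_{i-1}.$$
The second inequality holds because $v_1\le\dots\le v_n$ and their sum is $1-u_{n+1}\le1-\varepsilon$. For $i>s$ we have $P_i(t)=0$. So Lemma 3(ii) proves (i).

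Statement (ii) is trivial for $k=0$. For $t=t_j+k=t_{j+1}+k+1$, the induction hypothesis gives
$$Q_{j+1}(t)\ge\min(1-\varepsilon,\ (k+1)v_{j+1})\ge\min(1-\varepsilon,\ (k+1)v_j).$$
Lemma 6(ii) therefore carries (ii) from $k$ to $k+1$.

Finally let $t=t_j+m$. By (ii) and (2),
$$P_j(t)\le\max(\varepsilon,\ 1-mv_j)=\max(\varepsilon,W_j)\le W_j+u_{n+1}.$$
Since $t>t_{j+1}+m$, Lemma 6(iii) gives $Q_j(t+1)\ge Q_{j+1}(t)\ge1-\varepsilon$. This proves (iii). ∎

The reducers may fail on bad tokens, but the specialised classes remove these with a delay of only eight phases.

**Lemma 8.** *After phase $m+n+16$, all values are at most 2.*

*Proof.* We show that for $1\le j\le s$ and $k\ge0$
$$P_j(t_j+m+1+k)\le\max\Bigl(0,\ \varepsilon-\frac k{2n}\Bigr).\tag{5}$$
Use downward induction on $j$ and, for each $j$, induction on $k$. The case $k=0$ is Lemma 7(iii).

Let $t=t_j+m+1+k=t_{j+1}+m+1+(k+1)$. Then $P_{j+1}(t)$ is zero if $j=s$, and otherwise it obeys (5) with $k+1$ in place of $k$. The sector $V_j$ is clear in phase $t+1$, and $\sigma_j\ge1/(2n)$. So Lemma 6(i) gives (5) for $k+1$.

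Taking $j=1$ and $k=8$ gives $P_1(m+n+16)=0$. Since $m+n+16\le2n$, all the phases used are in the allowed range. ∎

### 3.5 Proof of Theorem 1

By construction, $\mathcal M^p_N$ is $p$-periodic and has only standard comparators. Values of tokens never increase, so Lemma 8 supplies the hypothesis of Lemma 2. Since $\lambda\le(\log N)/n+K$, the network merges in at most
$$(m+n+29)\,Gp\ \le\ \frac{m+n+29}n\cdot\frac p{rK}\,\log N+O(1)$$
stages.

As $p\to\infty$, the ratio $p/(rK)$ tends to $1+16n/K$. By the last inequality in (3), there is a $p_0$ such that, for every $p\ge p_0$, Definition 4 is valid and the coefficient of $\log N$ is strictly less than $1.9$. For each such $p$, the additive constant is absorbed when $N$ is sufficiently large. ∎

## 4 Conclusions

For every sufficiently large constant period and all sufficiently large $N$, networks of standard comparators can merge two interleaved sorted sequences in at most $1.9\log N$ stages. For these periods the merging times of [11] are therefore not optimal, and neither is their limiting constant 2. Like the networks of [11], ours contain every comparator $[i:i+1]$. Hence they eventually sort any input, and they can be stopped as soon as a whole period passes without an exchange.

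The constant $p_0$ given by the proof is enormous, mainly because of the divisibility used in Fact 5. The theorem gives no improvement for the small periods that are of practical interest. It remains open what the smallest period with a leading constant below 2 is. We also have not determined the best leading constant for large periods, and we do not claim that $1.9$ is optimal.
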